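# A Short Convergence Proof for the Lin–Saigal Infeasible Start Predictor Corrector Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Lin and Saigal for their infeasible start method for semidefinite programming. As in their analysis, the constraint matrices are linearly independent, and the starting scale $\rho$ is large enough that the primal and dual linear equations have solutions of spectral norm at most $\rho$. Neither program need be feasible. For $\rho\ge1$, $0<\epsilon\le1$ and a step size of order $1/n$, the method needs $O(n\log(\delta\rho/\epsilon))$ iterations, where $\delta$ depends only on the data. It either finds an $\epsilon$-approximate solution or certifies that no optimal pair with zero duality gap has both matrices between $0$ and $\rho I$. The proof scales the dual slack to the identity and applies one projection estimate to both steps. It covers all step sizes up to $1/(200n)$, twice the original range. An example shows that the condition on $\rho$ cannot be omitted.

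**Key words:** Semidefinite programming, Infeasible start, Predictor corrector method, Iteration complexity.

**Abbreviated title:** A short convergence proof

# 1 Introduction

We study the semidefinite program

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0. \tag{2}$$

The matrices $C,A_1,\dots,A_m$ are symmetric of order $n$, the $A_i$ are linearly independent, and $A\bullet B=\operatorname{tr}(A^TB)$. The duality gap of a feasible pair equals $X\bullet S$.

Lin and Saigal [2] extended a linear programming method of Mizuno [4] to this pair. Their method starts from $X=S=\rho I$, and its corrector reuses the coefficient matrix of its predictor. Their main result [2, Theorem 15] says that the iterates stay near the central trajectory, and that in polynomially many iterations the method either finds an approximate solution or excludes optimal solutions with zero gap from the box

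$$\mathcal B=\{(X,S):0\preceq X\preceq\rho I,\ 0\preceq S\preceq\rho I\}.$$

The method requires $\rho$ to be large. The precise condition, stated in [2, Proposition 8], is the following.

**(A)** There are symmetric $U,W$ and a vector $v$ with $A_i\bullet U=b_i$ for all $i$, $\ \sum_i v_iA_i+W=C$, and $-\rho I\preceq U,W\preceq\rho I$.

This holds for all sufficiently large $\rho$, whether or not (1) and (2) are feasible.

The proof in [2] rests on thirteen preliminary statements, four of them proved elsewhere. It solves the Newton system with Kronecker products and then estimates nonsymmetric directions in several weighted norms. We observe that, once the current $S$ is scaled to $I$, the symmetric parts of the directions satisfy closed equations of the form

$$P+Q+\tfrac12(EQ+QE)=R,$$

with $E$ small. Up to known shifts, $P$ and $Q$ lie in orthogonal subspaces. A single estimate for this equation proves that the Newton systems are solvable and bounds both steps. The skew parts of the directions never have to be estimated. In [2] they contribute a first order term to the bound on the corrector, and its absence here is what lets us double the step size.

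The tools have precedents. The symmetrized form of the direction is due to Monteiro [5] and Zhang [10], and its scale invariance is discussed by Todd, Toh and Tütüncü [8]. Lemma 1 is Monteiro's. Lemma 2 without shifts is a variant of a direction estimate from [5], of a kind also used by Potra and Sheng [6]. The shifts and the certificate in Theorem 5 come from the linear programming arguments of [1, 4], and our proof of that certificate is essentially the one in [2]. An expansion like (11), for a corrector with a reused matrix, occurs in nonsymmetric form in [2], and for an arc-search method in Yamashita and Yang [9]. Our contribution is to combine these tools into the one-iteration argument of Proposition 4. Everything we use is proved below.

Other infeasible start methods have been analyzed in [3, 6, 10], and Roos [7] gave a simplified method for linear programming. Those analyses concern different iterations and do not give the theorem of [2], of which we know no other proof.

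Section 2 recalls the method, and Section 3 contains two matrix lemmas. Section 4 analyzes one iteration, and Section 5 proves the convergence theorem. Section 6 discusses its hypotheses and Section 7 concludes.

# 2 The Method

Write $\|\cdot\|$ for the Frobenius norm and $\operatorname{sym}M=\frac12(M+M^T)$. We use the parameters of [2, Theorem 15], namely $\lambda=1$, $\sigma=\frac12$ and $\beta=0.005$, and we allow any step size

$$0<\alpha\le\frac1{200n}.$$

**Step 0** Choose $\rho>0$. Put $X_1=S_1=\rho I$, $y^1=0$, $\theta_1=1$ and $k=1$. Throughout, $t_k=X_k\bullet S_k/n$.

**Step 1** Predictor: Find $(\Delta X,\Delta y,\Delta S)$ with

$$\begin{aligned}
A_i\bullet\Delta X&=-(A_i\bullet X_k-b_i),\qquad i=1,\dots,m,\\
\textstyle\sum_i\Delta y_iA_i+\Delta S&=-\big(\textstyle\sum_iy^k_iA_i+S_k-C\big),\\
\Delta X\,S_k+X_k\,\Delta S&=\tfrac12t_kI-X_kS_k .
\end{aligned}\tag{3}$$

Put $(\bar X,\bar y,\bar S)=(X_k,y^k,S_k)+\alpha(\operatorname{sym}\Delta X,\Delta y,\Delta S)$, $\ \bar t=\bar X\bullet\bar S/n$ and $\theta_{k+1}=(1-\alpha)\theta_k$.

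**Step 2** Corrector: Find $(\Delta\bar X,\Delta\bar y,\Delta\bar S)$ with

$$\begin{aligned}
A_i\bullet\Delta\bar X&=0,\qquad i=1,\dots,m,\\
\textstyle\sum_i\Delta\bar y_iA_i+\Delta\bar S&=0,\\
\Delta\bar X\,S_k+X_k\,\Delta\bar S&=\bar tI-\bar X\bar S .
\end{aligned}\tag{4}$$

Put $(X_{k+1},y^{k+1},S_{k+1})=(\bar X,\bar y,\bar S)+(\operatorname{sym}\Delta\bar X,\Delta\bar y,\Delta\bar S)$.

**Step 3** Increase $k$ by one. If

$$\rho\theta_k(\|X_k\|+\|S_k\|)\le3nt_k, \tag{5}$$

return to Step 1. Otherwise stop.

The unknowns $\Delta X$ and $\Delta\bar X$ need not be symmetric, whereas the middle equations force $\Delta S$ and $\Delta\bar S$ to be. We call the $k$th iterate *central* if

$$X_k\succ0,\qquad S_k\succ0,\qquad\|S_k^{1/2}X_kS_k^{1/2}-t_kI\|\le\beta t_k .$$

In the notation of [2], such an iterate belongs to $N(t_k,\beta)$.

# 3 Basic Results

Let $\mathcal S$ be the space of symmetric matrices of order $n$. For $A,B\in\mathcal S$ put $A\circ B=\operatorname{sym}(AB)$, and let $A_0=A-\frac{\operatorname{tr}A}{n}I$ be the traceless part of $A$. We use these elementary facts:

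1. $\|A\circ B\|\le\|A\|\|B\|$, $\ \operatorname{tr}(A\circ B)=A\bullet B$, and $\|A_0\|\le\|A\|$.
2. $A\succeq-\|A\|I$.
3. If $0\preceq A\preceq B$, then $\|A\|\le\|B\|$ and $\|A\|\le\operatorname{tr}A$.

**Lemma 1** *If a real matrix $M$ is similar to $Z\in\mathcal S$, then $\|Z\|\le\|\operatorname{sym}M\|$.*

**Proof:** $\|Z\|^2=\operatorname{tr}Z^2=\operatorname{tr}M^2=\|\operatorname{sym}M\|^2-\|M-\operatorname{sym}M\|^2$. ∎

The next lemma supplies every bound on directions that we need.

**Lemma 2** *Let $\mathcal M$ be a subspace of $\mathcal S$, and let $Y,P,Q,G,H\in\mathcal S$ satisfy $\|Y-I\|\le\beta$, $\ P+G\in\mathcal M$ and $Q+H\in\mathcal M^\perp$. Then*

$$\max\{\|P\|,\|Q\|\}\le\frac{\|P+Y\circ Q\|+\|G\|+\|H\|}{1-\beta}.$$

**Proof:** Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\mathcal M$ and $\mathcal M^\perp$. Since $\Pi'P=-\Pi'G$ and $\Pi Q=-\Pi H$,

$$P=\Pi(P+Q)+\Pi H-\Pi'G,\qquad Q=\Pi'(P+Q)-\Pi H+\Pi'G .$$

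So both norms are at most $\|P+Q\|+\|G\|+\|H\|$. Now use $\|P+Q\|\le\|P+Y\circ Q\|+\beta\|Q\|$ and rearrange. ∎

# 4 Analysis of the Method

Let $\mathcal L=\{Z\in\mathcal S:A_i\bullet Z=0\text{ for all }i\}$, so that $\mathcal L^\perp$ is the span of the $A_i$. We first record how the residuals change.

**Lemma 3** *Every iterate satisfies*

$$A_i\bullet X_k-b_i=\theta_k(\rho\operatorname{tr}A_i-b_i),\qquad\sum_iy_i^kA_i+S_k-C=\theta_k(\rho I-C).$$

**Proof:** Both equations hold for $k=1$. Symmetrizing a matrix does not change its inner product with $A_i$. Hence the predictor multiplies each residual by $1-\alpha$, and the corrector leaves it unchanged. ∎

We can now treat a whole iteration.

**Proposition 4** *Assume (A), and suppose that the $k$th iterate is central and satisfies (5). Then (3) and (4) have unique solutions, the next iterate is central, and*

$$(1-\alpha)t_k\le t_{k+1}\le(1-\tfrac{\alpha}{10})t_k. \tag{6}$$

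**Proof:** Omit the index $k$ from $X_k,S_k,t_k,\theta_k$. Scale primal matrices by $\phi$ and dual matrices by $\psi$, where

$$\phi(Z)=t^{-1}S^{1/2}ZS^{1/2},\qquad\psi(Z)=S^{-1/2}ZS^{-1/2}.$$

Then $\psi(S)=I$, and $Y:=\phi(X)=I+E$ with $\|E\|\le\beta$ and $\operatorname{tr}E=0$. Moreover

$$\phi(Z)\psi(Z')=t^{-1}S^{1/2}(ZZ')S^{-1/2}. \tag{7}$$

Taking traces shows that $\psi(\mathcal L^\perp)$ is orthogonal to $\mathcal M:=\phi(\mathcal L)$. Also by (7), the map $Z\mapsto t^{-1}\operatorname{sym}(S^{1/2}ZS^{-1/2})$ sends

$$\Delta X\,S+X\,\Delta S\quad\text{to}\quad\phi(\operatorname{sym}\Delta X)+Y\circ\psi(\Delta S)\qquad(\Delta S\in\mathcal S). \tag{8}$$

*Solvability.* Systems (3) and (4) are square and have the same matrix. A solution of the homogeneous system has $\operatorname{sym}\Delta X\in\mathcal L$ and $\Delta S\in\mathcal L^\perp$. By (8) and Lemma 2 with $G=H=0$, we get $\Delta S=0$. Then $\Delta X\,S=0$ gives $\Delta X=0$, and independence of the $A_i$ gives $\Delta y=0$. So the matrix is nonsingular.

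*The predictor.* Put $P=\alpha\phi(\operatorname{sym}\Delta X)$ and $Q=\alpha\psi(\Delta S)$. By (8), the last equation of (3) gives

$$P+Y\circ Q=\alpha(\tfrac12I-Y). \tag{9}$$

The right side has norm at most $\alpha(\frac12\sqrt n+\beta)\le0.505\,\alpha n$. By Lemma 3, the other equations of (3) give $P+G\in\mathcal M$ and $Q+H\in\mathcal M^\perp$, where

$$G=\alpha\theta\,\phi(\rho I-U),\qquad H=\alpha\theta\,\psi(\rho I-W).$$

From (A) and $Y\succeq(1-\beta)I$ we have

$$0\preceq G\preceq\frac{2\alpha\theta\rho}{t}S,\qquad0\preceq H\preceq2\alpha\theta\rho\,S^{-1}\preceq\frac{2\alpha\theta\rho}{(1-\beta)t}X .$$

Thus (5) implies $\|G\|+\|H\|\le6\alpha n/(1-\beta)$. Since $(0.505+6/0.995)/0.995<7$, Lemma 2 yields

$$\|P\|,\|Q\|\le p:=7\alpha n\le0.035 .$$

*The corrector.* Put $P'=\phi(\operatorname{sym}\Delta\bar X)\in\mathcal M$ and $Q'=\psi(\Delta\bar S)\in\mathcal M^\perp$. By (9), the scaled product after the predictor is

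$$K:=\phi(\bar X)\circ\psi(\bar S)=(Y+P)\circ(I+Q)=(1-\tfrac\alpha2)I+(1-\alpha)E+P\circ Q. \tag{10}$$

By (7), $\operatorname{tr}K=n\bar t/t$. The last equation of (4) therefore gives $P'+Y\circ Q'=-K_0$. Since $\|K_0\|\le\beta+p^2$, Lemma 2 with zero shifts yields

$$\|P'\|,\|Q'\|\le\frac{\beta+p^2}{1-\beta}\le q:=0.007 .$$

*The new iterate.* The matrices $\phi(X_{k+1})=I+E+P+P'$ and $\psi(S_{k+1})=I+Q+Q'$ are positive definite, because $\beta+p+q<1$. Hence so are $X_{k+1}$ and $S_{k+1}$. Expanding the product and using $P'+Y\circ Q'=-K_0$, we find

$$\phi(X_{k+1})\circ\psi(S_{k+1})=\frac{\operatorname{tr}K}{n}I+F,\qquad F=P\circ Q'+P'\circ Q+P'\circ Q'. \tag{11}$$

Let $\tau=t_{k+1}/t$. By (7), the left side of (11) has trace $n\tau$. Taking traces in (10) and (11), with $P'\bullet Q'=0$, gives

$$\big|\tau-(1-\tfrac\alpha2)\big|=\frac{|P\bullet Q+P\bullet Q'+P'\bullet Q|}{n}\le\frac{p(p+2q)}n\le0.343\,\alpha .$$

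This proves (6).

Finally, consider $\phi(X_{k+1})\psi(S_{k+1})-\tau I$. By (11) its symmetric part is $F_0$, and by (7) it is similar to $t^{-1}(S_{k+1}^{1/2}X_{k+1}S_{k+1}^{1/2}-t_{k+1}I)$. Lemma 1 gives

$$t^{-1}\big\|S_{k+1}^{1/2}X_{k+1}S_{k+1}^{1/2}-t_{k+1}I\big\|\le\|F\|\le2pq+q^2<0.001<\beta\tau .$$

So the new iterate is central. ∎

# 5 Main Convergence Theorem

We first justify the stopping rule.

**Theorem 5** *Suppose that the $k$th iterate is central, satisfies $t_k\ge\theta_k\rho^2$, and violates (5). Then $\mathcal B$ contains no optimal pair with zero duality gap.*

**Proof:** Suppose $(X^*,S^*)\in\mathcal B$ is such a pair. Write $\theta=\theta_k$ and set

$$\hat X=\theta\rho I+(1-\theta)X^*,\qquad\hat S=\theta\rho I+(1-\theta)S^* .$$

By Lemma 3, $X_k-\hat X\in\mathcal L$ and $S_k-\hat S\in\mathcal L^\perp$, so these differences are orthogonal. From $X^*\bullet S^*=0$ and $X^*,S^*\preceq\rho I$ we get

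$$\hat X\bullet\hat S\le\big(\theta^2+2\theta(1-\theta)\big)n\rho^2\le2\theta n\rho^2\le2nt_k .$$

Since $\hat X,\hat S\succeq\theta\rho I$, it follows that

$$\theta\rho(\|X_k\|+\|S_k\|)\le\theta\rho\operatorname{tr}(X_k+S_k)\le X_k\bullet\hat S+\hat X\bullet S_k=X_k\bullet S_k+\hat X\bullet\hat S\le3nt_k .$$

This is (5), a contradiction. ∎

To state the main result, let $a=(\operatorname{tr}A_1,\dots,\operatorname{tr}A_m)^T$ and define

$$r=\max\{\|\rho a-b\|_2,\ \|\rho I-C\|\},\qquad\delta=\max\{\|a\|_2+\|b\|_2,\ \sqrt n+\|C\|\}.$$

Thus $r$ is the larger initial residual, and $\delta\ge1$ depends only on the data.

**Theorem 6** *Assume (A) and $0<\alpha\le1/(200n)$. Then the method is well defined, and every iterate it generates is central. For every $\epsilon>0$, after at most*

$$k_\epsilon=\left\lceil\frac{10}{\alpha}\log\max\Big\{1,\frac{\rho^2}{\epsilon},\frac r\epsilon\Big\}\right\rceil$$

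*iterations, one of the following has occurred:*

1. *The method has stopped in Step 3, and $\mathcal B$ contains no optimal pair with zero duality gap.*
2. *The method has produced an iterate with*
$$X_k\bullet S_k\le n\epsilon,\qquad\Big(\sum_i(A_i\bullet X_k-b_i)^2\Big)^{1/2}\le\epsilon,\qquad\Big\|\sum_iy_i^kA_i+S_k-C\Big\|\le\epsilon .$$

*If $\rho\ge1$ and $\epsilon\le1$, then $k_\epsilon\le\lceil20\alpha^{-1}\log(\delta\rho/\epsilon)\rceil$. For $\alpha=1/(400n)$, or any admissible $\alpha$ of order $1/n$, this is $O\big(n\,|\log\frac{\epsilon}{\delta\rho}|\big)$.*

**Proof:** The first iterate is central with $t_1=\rho^2$. It satisfies (5), since $2\sqrt n\,\rho^2\le3n\rho^2$. By Proposition 4 and induction, every generated iterate is well defined and central, including the one at which the method may stop, and

$$\theta_k\rho^2\le t_k\le(1-\tfrac\alpha{10})^{k-1}\rho^2 .$$

If the method stops, the lower bound and Theorem 5 give the first alternative.

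Otherwise take $k=k_\epsilon+1$. The upper bound gives $t_k\le e^{-\alpha k_\epsilon/10}\rho^2\le\epsilon$. By Lemma 3, both residual norms are at most $\theta_kr\le e^{-\alpha k_\epsilon}r\le\epsilon$. This is the second alternative.

Finally, $\rho\ge1$ implies $r\le\delta\rho$. If also $\epsilon\le1$, each entry of the maximum defining $k_\epsilon$ is at most $(\delta\rho/\epsilon)^2$. ∎

# 6 Some Observations

The proof is complete. The following remarks compare Theorem 6 with the printed statement of [2, Theorem 15].

1. **The size of $\rho$.** That statement mentions only $\rho\ge1$. Condition (A) enters through Step 0 and Proposition 8 of [2], and without it the statement is false. Take
$$n=2,\quad m=1,\quad A_1=I,\quad b_1=-7999,\quad C=\operatorname{diag}(8001,1),\quad\rho=1,\quad\alpha=\tfrac1{800}.$$
The first predictor has $\Delta S=\operatorname{diag}(8000,0)$ and $\Delta X=-\Delta S-\frac12I$. The corrector has $\Delta\bar S=0$ and $\Delta\bar X=(50+\frac52\alpha)\operatorname{diag}(1,-1)$. Hence
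$$X_2=\operatorname{diag}(41+2\alpha,\,-49-3\alpha),\qquad S_2=\operatorname{diag}(11,1).$$
Here $X_2\bullet S_2>402$ and $\|X_2\|+\|S_2\|<76$. So (5) holds and the method continues, although $X_2$ is indefinite.

2. **The remaining values of $\rho$.** Any feasible pair in $\mathcal B$ can serve as $(U,W)$ in (A). If (A) fails, $\mathcal B$ therefore contains no feasible pair, and the nonexistence conclusion holds without any iteration.

3. **The $O(\cdot)$ notation.** The bound $k_\epsilon$ holds for every admissible $\alpha$ and every $\epsilon>0$. Its abbreviated form, here and in [2], presupposes that $\alpha$ has order $1/n$, because the residuals shrink by exactly $1-\alpha$ per iteration. It also presupposes that $\epsilon$ is small. For $\epsilon=\delta\rho<\rho^2$ the logarithm vanishes, although $t_1>\epsilon$.

# 7 Conclusions

Under condition (A), the convergence theorem of Lin and Saigal follows from one projection estimate and the product expansions (10) and (11), together with the standard similarity inequality and stopping certificate. The method, the neighborhood and the stopping rule are unchanged. The rate in (6) is the one given by their choice $\sigma_1=0.9$, and the admissible range of step sizes is twice as large.
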